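# Generic Uniqueness in Continuous Linear Programs with Identified Multipliers, and the Gibbs Phase Rule for Lattice Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing a linear objective over a compact convex set subject to finitely many fixed linear constraints. We give a condition under which a Baire-generic objective has a unique solution simultaneously at all right-hand sides that admit a multiplier in a given open set. The condition is that first-order identities of finite type identify the multiplier in all directions but one. Without it, the conclusion can fail with three constraints. We verify the condition for classical and quantum lattice systems with finite spins and prescribed local densities. For a generic interaction, at every positive temperature and all chemical potentials, the energy and the densities then determine the translation-invariant equilibrium state.

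Keywords: Linear Programming, Generic Uniqueness, Gibbs Phase Rule

JEL numbers: C60, C61

## 1 The problem

Let $\mathcal M$ be a nonempty, compact, convex, metrizable subset of a locally convex space. Let $g=(g_1,\dots,g_d)$, $d\ge1$, be bounded affine functions on $\mathcal M$. Let $E$ be a Fréchet space of continuous affine functions on $\mathcal M$ that separates points and in which convergence implies uniform convergence. For $f\in E$ and $C\in\mathbf R^d$, consider
$$\max_{\mu\in\mathcal M} f(\mu)\qquad\text{s.t. } g(\mu)=C. \tag{P}$$

Persico (2005) proved generic uniqueness for probability distributions on an interval subject to one budget constraint. His exceptional set does not depend on the budget, which is what comparative statics requires. We seek the same conclusion for problem P, perturbing $f$ only. Since there are uncountably many $C$, they cannot be treated one at a time.

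Fix a nonempty open set $\Lambda\subset\mathbf R^d$ such that $\lambda\cdot g$ is upper semicontinuous for all $\lambda\in\Lambda$, and put
$$S(f,\lambda)=\arg\max_{\mu\in\mathcal M}\,[f(\mu)+\lambda\cdot g(\mu)].$$
Call $C$ *supported* if $C=g(\mu)$ for some $\lambda\in\Lambda$ and $\mu\in S(f,\lambda)$. If $g$ is continuous and $\Lambda=\mathbf R^d$, every $C$ in the relative interior of $g(\mathcal M)$ is supported.

Fix a dense linear subspace $L\subset E$. An *identity* is a map $X:L\times\Lambda\to L$ with two properties.

* It is a first-order condition: $X(f,\lambda)(\mu)=0$ whenever $\mu\in S(f,\lambda)$.
* It is of finite type: for each finite-dimensional subspace $V\subset L$, it maps $V\times\Lambda$ smoothly into a finite-dimensional subspace of $L$.

For $\mu,\mu'\in\mathcal M$ write
$$n_X(f,\lambda,\mu,\mu')=\nabla_\lambda\big[X(f,\lambda)(\mu)-X(f,\lambda)(\mu')\big]\in\mathbf R^d .$$

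**Condition I** *For a dense set of $f\in L$ the following holds. If $\lambda\in\Lambda$, and $\mu\ne\mu'$ belong to $S(f,\lambda)$ and satisfy $g(\mu)=g(\mu')$, then the vectors $n_X(f,\lambda,\mu,\mu')$, as $X$ ranges over the identities, span a space of dimension at least $d-1$.*

**Proposition 1** *Under Condition I, there is a dense $G_\delta$ set of $f\in E$ for which problem P has exactly one solution at every supported $C$.*

Condition I always holds when $d=1$. An example in Section 2 shows that it cannot be dropped when $d=3$.

Our main application is to lattice systems. Place at each site of $\mathbf Z^\nu$ a copy of a finite set (the *classical* case) or of a full matrix algebra (the *quantum* case). Let $\mathcal M$ be the set of translation-invariant probability distributions or states. The entropy per site $h$ is bounded, affine and upper semicontinuous on $\mathcal M$. Let $L$ consist of the *local* functions on $\mathcal M$, that is, the expectations of observables that depend on finitely many sites. Let $E$ be any space as above in which $L$ is dense.

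Fix *densities* $\rho_1,\dots,\rho_k\in L$, no nontrivial linear combination of which is constant. If $-f$ is the energy per site, minimizing energy at given entropy and densities is problem P with $g=(h,\rho)$. The *equilibrium states* at $(\beta,\lambda)\in\mathbf R\times\mathbf R^k$ are the maximizers of $h+\beta f+\lambda\cdot\rho$. The extreme ones are the *pure phases*.

**Proposition 2** *In both the classical and the quantum case, there is a dense $G_\delta$ set of $f\in E$ with the following properties.*

*(a) For all $\beta\neq0$ and all $\lambda$, the map $\mu\mapsto(f(\mu),\rho(\mu))$ is one-to-one on the equilibrium states at $(\beta,\lambda)$. The pure phases have affinely independent images, so there are at most $k+2$ of them.*

*(b) For $1\le j\le k+2$, the set of $(\beta,\lambda)$ with $\beta\ne0$ and at least $j$ pure phases has Hausdorff dimension at most $k+2-j$.*

*(c) Suppose the $\rho_i$ are one-site observables. Then for every $c$ in the interior of $(f,\rho)(\mathcal M)$, exactly one $\mu_c\in\mathcal M$ maximizes entropy subject to $(f,\rho)=c$, and $\mu_c$ is continuous in $c$.*

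This covers every space of interactions $\Phi$ with norm $\sum_{U\ni0}w(U)\|\Phi_U\|$, where $w(U)\ge1/|U|$ is a translation-invariant weight on finite sets of sites. The weight may grow arbitrarily fast. One takes for $E$ the quotient by the interactions whose energy per site vanishes identically; dense $G_\delta$ sets pull back under the quotient map.

Generic uniqueness for a single $C$ is standard. Recent versions are in Jenkinson et al. (2025) and Guo and McGoff (2026), and the lattice version goes back to Gallavotti and Miracle-Sole (1967). In finite dimensions, uniqueness for all $C$ is a question about segments on the boundary of a convex body. The theorem of Ewald, Larman and Rogers (1970) applies when the constraints are generic too. Larman and Rogers (1971) treat one fixed constraint, and Pavlica and Zajíček (2007) study directions parallel to a fixed subspace.

For lattice systems, Israel (1979) proves a phase rule that counts phases on generic finite-dimensional families of interactions; see also Israel and Phelps (1984). Bernard and Contreras (2008) bound the number of ergodic optimizers along a prescribed family of Lagrangians. Counting arguments do not exclude two phases with the same energy and densities. What is new in Proposition 2 is that the *prescribed* densities, together with the energy, determine the state, including at phase transitions.

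## 2 The solutions to problem P

Let $\mathcal T$ be the set of $f\in E$ such that, for some $\lambda\in\Lambda$, the map $g$ is not one-to-one on $S(f,\lambda)$.

**Lemma 3** *If $f\notin\mathcal T$, problem P has exactly one solution at every supported $C$.*

Proof: Let $C=g(\mu)$ with $\mu\in S(f,\lambda)$. On the feasible set, $f$ and $f+\lambda\cdot g$ differ by a constant. So the solutions are exactly the feasible points of $S(f,\lambda)$, and $\mu$ is the only one. $\diamondsuit$

The set $\mathcal T$ can have interior points. The following example uses the link between segments and critical points studied by Pavlica and Zajíček (2007), and we claim no novelty for it. By Whitney (1935), there is a $C^2$ function $w$ on $\mathbf R^3$ whose critical values in the interior of some closed ball fill an interval. Let $v(x)=-R|x|^2$, with $R>0$ so large that $v+w$ is concave on the ball. Let $\mathcal M\subset\mathbf R^5$ be the convex hull of the points $(x,v(x),0)$ and $(x,v(x)+w(x),1)$ with $x$ in the ball, and let $g=x$.

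Take a linear objective with coefficients $(a,b,t)$, where $b>0$ and $-t/b=w(x_0)$ for an interior critical point $x_0$. Both points over $x_0$ maximize the Lagrangean at $\lambda=-a-b\nabla v(x_0)$. Such objectives fill an open set.

**Lemma 4** *Suppose $f_i\to f$ in $E$, $\lambda_i\to\lambda$ in $\Lambda$, $\mu_i\in S(f_i,\lambda_i)$ and $\mu_i\to\mu$. Then $\mu\in S(f,\lambda)$ and $g(\mu_i)\to g(\mu)$.*

Proof: Let $\gamma$ be a cluster point of $g(\mu_i)$. The Lagrangeans converge uniformly, so $f(\mu)+\lambda\cdot\gamma=\max(f+\lambda\cdot g)$. Upper semicontinuity gives $\lambda'\cdot(g(\mu)-\gamma)\ge0$ for all $\lambda'\in\Lambda$. Taking $\lambda'=\lambda$ shows that $\mu\in S(f,\lambda)$ and that equality holds at $\lambda$. As $\Lambda$ is open, $\gamma=g(\mu)$. $\diamondsuit$

**Lemma 5** *Let $f_0,e_1,\dots,e_m\in E$ and $p=(e_1,\dots,e_m,g)$. For $z=(y,\lambda)\in\mathbf R^m\times\mathbf R^d$ put $u(z)=\sup_\mu[f_0(\mu)+p(\mu)\cdot z]$. If $\lambda\in\Lambda$, the subdifferential of $u$ is*
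$$\partial u(z)=p\big(S(f_0+y\cdot e,\lambda)\big).$$

Proof: The right side is convex, is contained in $\partial u(z)$, and is compact by Lemma 4. Given a direction $w$, let $\mu_i$ be a maximizer at $z+w/i$ for large $i$. The directional derivative satisfies $u'(z;w)\le p(\mu_i)\cdot w$. By Lemma 4, $u'(z;w)\le p(\mu)\cdot w$ for some maximizer $\mu$ at $z$. So the two sets have the same support function. $\diamondsuit$

## 3 An estimate for convex functions

By Lemma 5, two solutions to problem P give two subgradients of $u$ whose difference has no $\lambda$-component. We show that this is rare when $u$ has approximate symmetries that move that component. Section 4 constructs such symmetries from identities.

In this section $n=m+d$, $A\ge1$, and $0<\delta\le1$. The function $u:\mathbf R^n\to\mathbf R$ is convex and $A$-Lipschitz. We write $\mathbf B$ for the closed unit ball, $|Q|$ for the volume of a set $Q$, and $Q^\circ$ for its polar. The last $d$ coordinates of $\tau\in\mathbf R^n$ are denoted by $\tau_\lambda$. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $m,d,A$, and in Lemma 6 also on $a,R$.

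For $a\ge1$ define sets of approximate subgradients and their differences:
$$B_a(z)=\{p:\ u(z')\ge u(z)+p\cdot(z'-z)-a(\delta^2+|z'-z|^2)\ \text{ for all }z'\},$$
$$D_a(z)=B_a(z)-B_a(z).$$
These sets are compact and convex, and they have closed graphs in $z$. Moreover,
$$\partial u(z)+\delta\mathbf B\subset B_a(z)\subset(A+2a)\mathbf B .$$

We use John's theorem: every convex body $Q\subset\mathbf R^n$ satisfies $c+\mathcal E\subset Q\subset c+n\mathcal E$ for some point $c$ and centered ellipsoid $\mathcal E$. It implies $|Q-Q|\lesssim|Q|$, and $|Q||Q^\circ|\gtrsim1$ when $Q=-Q$. The next lemma is an integral counterpart of the cap covering of Ewald, Larman and Rogers (1970).

**Lemma 6** $\displaystyle\int_{|z|\le R}|B_a(z)|^2\,dz\lesssim\delta^{2n}$.

Proof: Put $Q(z)=B_a(z)+2az$. Adding the defining inequalities at $z$ and $z'$ gives
$$(p-p')\cdot(z'-z)\le2a\delta^2\qquad\text{for }p\in Q(z),\ p'\in Q(z'). \tag{1}$$
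Let $\Sigma(p)=\{z:|z|\le R,\ p\in Q(z)\}$. Fix $z$, let $c+\mathcal E$ be John's ellipsoid for $Q(z)$, and take $p\in c+\mathcal E/2$. Then $p+\mathcal E/2\subset Q(z)$, so (1) gives $\Sigma(p)\subset z+4a\delta^2\mathcal E^\circ$. Hence $|Q(z)||\Sigma(p)|\lesssim\delta^{2n}$. Such $p$ occupy a fixed fraction of $Q(z)$, and therefore
$$|Q(z)|^2\lesssim\delta^{2n}\int_{Q(z)}\frac{dp}{|\Sigma(p)|}.$$
Integrate over $|z|\le R$ and exchange the integrals. The inner integral $\int_{\Sigma(p)}dz/|\Sigma(p)|$ is at most 1, and it vanishes for $p$ outside a fixed ball. $\diamondsuit$

**Lemma 7** *If $w\in\delta^2D_1(z)^\circ$, then $|w|\le\delta$ and $B_1(z)\subset B_5(z+w)$.*

Proof: The first claim holds because $\delta\mathbf B\subset D_1(z)$. Fix $p_0\in\partial u(z)$ and let
$$v(x)=u(z+x)-u(z)-p_0\cdot x+|x|^2\ge0.$$
Then $p_0+q\in B_1(z)$ if and only if $q\cdot x\le v(x)+\delta^2$ for all $x$.

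We claim that $v(w)\le\delta^2$. Otherwise $v(\theta w)=\delta^2$ for some $\theta\in(0,1)$. Take $q'\in\partial v(\theta w)$. Since $q'\cdot\theta w\ge\delta^2$, there is $\kappa\in(0,1]$ such that $q=\kappa q'$ satisfies $q\cdot\theta w=\delta^2$. For all $x$,
$$q\cdot x\le\kappa\,[v(x)-\delta^2+q'\cdot\theta w]\le v(x)+\delta^2 .$$
So $q\in D_1(z)$, although $q\cdot w>\delta^2$. This contradiction proves the claim.

For $p\in B_1(z)$ we now have
$$u(z+w)-u(z)-p\cdot w\le v(w)+(p_0-p)\cdot w\le2\delta^2.$$
Substituting this and $|z'-z|^2\le2|z'-z-w|^2+2\delta^2$ into the definition of $B_1(z)$ gives $p\in B_5(z+w)$. $\diamondsuit$

Let $r=d-1$. Let $Y_1,\dots,Y_r$ be smooth vector fields on $\mathbf R^n$, bounded by $A$ together with their derivatives up to order three, such that
$$|p\cdot Y_j(z)|\le\delta^2\qquad\text{for all } j,\ z\text{ and }p\in\partial u(z). \tag{2}$$
Define a linear map $H(z,\tau):\mathbf R^r\to\mathbf R^d$ by
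$$H(z,\tau)t=\nabla_\lambda\sum_jt_j\,\tau\cdot Y_j(z).$$
For $0<\varepsilon\le1$, let $Z$ be the compact set of $z\in A\mathbf B$ for which some $\sigma\in\partial u(z)-\partial u(z)$ satisfies
$$\sigma_\lambda=0,\qquad|\sigma|\ge\varepsilon,\qquad|H(z,\sigma)t|\ge|\sigma||t|/A\ \text{ for all }t. \tag{3}$$

**Lemma 8** *The projection $\pi Z$ of $Z$ on $\mathbf R^m$ satisfies $|\pi Z|\lesssim\delta\,\varepsilon^{-d-1}$.*

Proof: Since $\pi Z$ is bounded, we may assume that $\delta/\varepsilon$ is below a small constant. Let $W$ be the set of pairs $(z,\tau)$ with $|z|\le A+1$, $\tau\in D_5(z)$, and
$$|\tau_\lambda|\le\delta,\qquad|\tau|\ge\varepsilon/4,\qquad|H(z,\tau)t|\ge|\tau||t|/(2A)\ \text{ for all }t.$$
We estimate $J=\int_W|B_5(z)|\,dz\,d\tau$ from both sides.

*Lower bound.* Take $y\in\pi Z$, a point $z_0=(y,\lambda_0)\in Z$, and $\sigma$ as in (3). The symmetric body $D=D_1(z_0)$ contains $[0,\sigma]+\delta\mathbf B$. Since $\sigma_\lambda=0$, its section by $\mathbf R^m\times\{0\}$ has volume $\gtrsim\varepsilon\delta^{m-1}$. Let $\Pi$ be the projection of $D$ on $\mathbf R^d$. Over each point of $\Pi/2$, the body $D$ contains a translate of that section scaled by $1/2$. Thus
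$$|B_1(z_0)|\gtrsim|D|\gtrsim|\Pi|\,\varepsilon\delta^{m-1}.$$

Consider the points $z=(y,\lambda_0+\ell)$ with $\ell\in\delta^2\Pi^\circ$. They form a set of $d$-dimensional volume $\gtrsim\delta^{2d}/|\Pi|$. By Lemma 7, each satisfies $|z-z_0|\le\delta$ and $B_5(z)\supset B_1(z_0)$.

For such $z$, every $\tau=\theta\sigma+\xi$ with $\theta\in[1/2,1]$ and $|\xi|\le\delta$ gives a point $(z,\tau)$ of $W$, because $H(z,\tau)=\theta H(z_0,\sigma)+O(\delta)$. These $\tau$ have volume $\gtrsim\varepsilon\delta^{n-1}$. Multiplying the three estimates and integrating over $y$, we obtain
$$J\gtrsim|\pi Z|\,\varepsilon^2\delta^{2n+d-2}. \tag{4}$$

*Upper bound.* We show that
$$J\lesssim(\delta/\varepsilon)^r\delta^{2n}. \tag{5}$$
For $r=0$ this follows from Lemma 6. For $r\ge1$ and $|t|\le1$, let $\Psi_t$ be the time-one map of the field $\sum_jt_jY_j$, and put
$$\widehat\Psi_t(z,\tau)=\big(\Psi_t(z),\ D\Psi_t(z)^{-\top}\tau\big).$$
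This map has inverse $\widehat\Psi_{-t}$. Its Jacobian is block triangular with determinant 1, so it preserves volume in $\mathbf R^{2n}$.

By (2), $|u\circ\Psi_t-u|\le d\delta^2$. Also, for $z^*=\Psi_t(z)$ and every $x$,
$$\Psi_{-t}(x)-z=D\Psi_t(z)^{-1}(x-z^*)+O(|x-z^*|^2),\qquad|\Psi_{-t}(x)-z|\lesssim|x-z^*|.$$
Putting $z'=\Psi_{-t}(x)$ in the definition of $B_5(z)$, we find a constant $b$ such that $D\Psi_t(z)^{-\top}B_5(z)\subset B_b(z^*)$. Consequently, if $(z,\tau)\in W$ and $(z^*,\tau^*)=\widehat\Psi_t(z,\tau)$, then
$$|z^*|\lesssim1,\qquad\tau^*\in D_b(z^*),\qquad|B_5(z)|\lesssim|B_b(z^*)|. \tag{6}$$

Next we show that a given point $(z^*,\tau^*)$ lies in $\widehat\Psi_t(W)$ for few $t$. Let $\varphi(t)$ be the $\lambda$-part of the second component of $\widehat\Psi_{-t}(z^*,\tau^*)$. Then $D\varphi(0)=H(z^*,\tau^*)$ and $\|D^2\varphi\|\lesssim|\tau^*|$. Suppose that $\widehat\Psi_{-t_0}(z^*,\tau^*)=(z,\tau)\in W$ with $|t_0|\le\eta\le1$. Then $|z-z^*|\lesssim\eta$ and $|\tau-\tau^*|\lesssim\eta|\tau|$, so
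$$\|D\varphi(t)-H(z,\tau)\|\lesssim\eta|\tau|\qquad\text{for }|t|\le\eta .$$
Fix the constant $\eta$ so small that the left side is at most $|\tau|/(4A)$. Then
$$|\varphi(t)-\varphi(t_0)|\ge\varepsilon|t-t_0|/(16A)\qquad\text{for }|t|\le\eta.$$
But $(z^*,\tau^*)\in\widehat\Psi_t(W)$ requires $|\varphi(t)|\le\delta$. So the set of such $t$ with $|t|\le\eta$ has volume $\lesssim(\delta/\varepsilon)^r$.

Now change variables by $\widehat\Psi_t$, use (6), and average over $|t|\le\eta$. For a constant $R$,
$$J\lesssim\int_{|t|\le\eta}\int_{\widehat\Psi_t(W)}|B_b(z^*)|\,dz^*d\tau^*dt\lesssim(\delta/\varepsilon)^r\int_{|z^*|\le R}|D_b(z^*)||B_b(z^*)|\,dz^*.$$
Lemma 6 yields (5). Comparing (4) and (5), with $r=d-1$, finishes the proof. $\diamondsuit$

## 4 The size of the set $\mathcal T$

Write $\Lambda$ as an increasing union of compact sets $\Lambda_N$. Since $\mathcal M$ is compact and metrizable, $L$ is separable in the supnorm, so some countable set $L_0\subset L$ separates points. For $e\in L_0$ and $N\ge1$, let $\Gamma_{e,N}(f)$ be the set of triples $(\lambda,\mu,\mu')$ such that
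$$\lambda\in\Lambda_N,\qquad\mu,\mu'\in S(f,\lambda),\qquad g(\mu)=g(\mu'),\qquad e(\mu)-e(\mu')\ge1/N .$$
Let $\mathcal T_{e,N}=\{f:\Gamma_{e,N}(f)\neq\emptyset\}$. Then
$$\mathcal T=\bigcup_{e\in L_0,\ N\ge1}\mathcal T_{e,N}.$$

An identity is a vector field on $L$ along which the maximized Lagrangean is stationary. Lemma 8 does not apply to it directly, because the field need not preserve any finite-dimensional subspace. We therefore perturb $f$ in a chain of subspaces, with geometrically decreasing amplitudes.

**Lemma 9** *Under Condition I, the complement of $\mathcal T_{e,N}$ is dense in $E$.*

Proof: It suffices to approximate an arbitrary $f_0$ from the dense set in Condition I. Write $\Gamma=\Gamma_{e,N}$ and $r=d-1$.

*Choice of identities.* By Lemma 4, $\Gamma(f_0)$ is compact. The vectors $n_X(f_0,\lambda,\mu,\mu')$ are continuous in $(\lambda,\mu,\mu')$. Condition I thus provides a finite list of $r$-tuples of identities, a number $\kappa>0$, and a neighborhood $\mathcal U$ of $\Gamma(f_0)$ in $\Lambda_N\times\mathcal M\times\mathcal M$, such that at each point of $\mathcal U$ some listed tuple satisfies
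$$\Big|\sum_{j=1}^rt_j\,n_{X_j}(f_0,\lambda,\mu,\mu')\Big|\ge\kappa|t|\qquad\text{for all }t. \tag{7}$$
By Lemma 4 and compactness, $\Gamma(f)\subset\mathcal U$ for all $f$ near $f_0$.

*The perturbation.* Put $q=2d+4$. Choose finite-dimensional subspaces $V_1\subset\dots\subset V_q$ of $L$ such that $f_0,e\in V_1$ and, for every listed $X$,
$$X(\{f_0\}\times\Lambda)\subset V_1,\qquad X(V_i\times\Lambda)\subset V_{i+1}\quad(i<q).$$
Identify $V_1\times\dots\times V_q$ with $\mathbf R^m$ by choosing a basis in each factor. For $0<s\le1$ and $y=(y_1,\dots,y_q)$ put
$$f_i=f_i(y)=f_0+sy_1+\dots+s^iy_i\in V_i,\qquad u(y,\lambda)=\sup_{\mathcal M}\,[f_q(y)+\lambda\cdot g].$$
The function $u$ is convex, with Lipschitz constant bounded independently of $s$. For $\lambda\in\Lambda$, Lemma 5 says that its subgradients are the vectors $p(\mu)$, $\mu\in S(f_q(y),\lambda)$, where
$$p(\mu)\cdot(y',\lambda')=\sum_is^iy_i'(\mu)+\lambda'\cdot g(\mu).$$

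*Approximate symmetries.* For a listed $X$, define a vector field $Y=(Y^1,\dots,Y^q,0)$ on $\mathbf R^m\times\Lambda$ by $Y^1=X(f_0,\lambda)$ and
$$Y^{i+1}=\frac{X(f_i,\lambda)-X(f_{i-1},\lambda)}{s^i}=\int_0^1D_fX(f_{i-1}+\theta s^iy_i,\lambda)\,y_i\,d\theta\ \in V_{i+1}.$$
The integral shows that $Y$ and its derivatives are bounded on compact sets, uniformly in $s$. The sum $\sum_is^iY^i$ telescopes to $sX(f_{q-1},\lambda)$. Since $X$ is an identity, for $\mu\in S(f_q,\lambda)$ we get
$$p(\mu)\cdot Y=s\,[X(f_{q-1},\lambda)-X(f_q,\lambda)](\mu)=O(s^{q+1})$$
on compact sets. Multiply $Y$ by a fixed smooth cutoff that has compact support in $\mathbf R^m\times\Lambda$ and equals 1 near $\{|y|\le1\}\times\Lambda_N$. For small $s$, the resulting field satisfies (2) with $\delta=s^{d+2}$.

*Application of Lemma 8.* As $s\to0$, $f_q(y)\to f_0$ in $E$, uniformly for $|y|\le1$. Let $s$ be small, let $|y|\le1$, and suppose $(\lambda,\mu,\mu')\in\Gamma(f_q(y))$. This triple lies in $\mathcal U$, so some listed tuple satisfies (7).

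Put $z=(y,\lambda)$ and $\sigma=p(\mu)-p(\mu')$. Then $\sigma_\lambda=0$. Because $e\in V_1$, we have $c_1s\le|\sigma|\le c_2s$ for positive constants $c_1,c_2$. The fields of the chosen tuple satisfy
$$H(z,\sigma)t=s\sum_jt_j\,n_{X_j}(f_0,\lambda,\mu,\mu')+O(s^2|t|).$$
Hence (3) holds with $\varepsilon=c_1s$ and with $A$ independent of $s$. Applying Lemma 8 to each listed tuple, we conclude that
$$\big|\{y:|y|\le1,\ f_q(y)\in\mathcal T_{e,N}\}\big|=O(s^{d+2}s^{-d-1})=O(s).$$
So for every small $s$, some $f_q(y)$ with $|y|\le1$ lies outside $\mathcal T_{e,N}$. $\diamondsuit$

**Lemma 10** *The complement of $\mathcal T_{e,N}$ is open in $E$.*

Proof: Let $f_i\to f$, and pick a triple in each $\Gamma_{e,N}(f_i)$. A subsequence of these triples converges. By Lemma 4 its limit belongs to $\Gamma_{e,N}(f)$. $\diamondsuit$

## 5 Condition I for lattice systems

Take $g=(h,\rho)$, $d=k+1$ and $\Lambda=(0,\infty)\times\mathbf R^k$, and write the multiplier as $(T,\lambda)$. Then $S(f,T,\lambda)$ is the set of maximizers of $h+\phi$, where
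$$\phi=(f+\lambda\cdot\rho)/T .$$
Let $\mu\ne\mu'$ be two such maximizers and put $\sigma=\mu-\mu'$. It suffices to show, for a dense set of $f\in L$, that each nonzero $a\in\mathbf R^k$ has $n_X\cdot(0,a)\ne0$ for some identity $X$. The arguments adapt to $\sigma$ the fact that an equilibrium state determines its interaction up to physical equivalence (Griffiths and Ruelle 1971). For the standard facts stated below, see Israel (1979) and Bratteli and Robinson (1997, Sections 5.3 and 6.2).

**Lemma 11** *Condition I holds in the classical case.*

Proof: Let $\theta$ act on configurations by applying a permutation to the value at the origin. Let $\mathsf t_x$ denote translation by $x$. For a local observable $\psi$ put
$$\Delta_\theta\psi=\sum_x(\psi\circ\mathsf t_x\circ\theta-\psi\circ\mathsf t_x),$$
a finite sum. Summing over a large torus, and using the density of the convex hull of periodic distributions, shows that $\psi$ has constant expectation on $\mathcal M$ if and only if $\Delta_\theta\psi=0$ for all $\theta$. In particular, $\Delta_\theta$ is well defined on $L$.

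For $\phi\in L$, every maximizer $\mu$ of $h+\phi$ satisfies the Dobrushin–Lanford–Ruelle equations
$$\int(F\circ\theta)\,e^{\Delta_\theta\phi}\,d\mu=\int F\,d\mu \tag{8}$$
for all local observables $F$. Let $X(f,T,\lambda)$ be the expectation of $(F\circ\theta)e^{\Delta_\theta\phi}-F$. When $f$ ranges over a finite-dimensional subspace of $L$, this observable depends on a fixed finite set of sites and is smooth in $(f,T,\lambda)$. So $X$ is an identity.

Equation (8) also holds for $\sigma$, so the support of $\sigma$ is invariant under every $\theta$. The support is nonempty, closed and translation invariant. It is therefore the whole configuration space.

Now
$$n_X\cdot(0,a)=\frac1T\int(F\circ\theta)\,e^{\Delta_\theta\phi}\,\Delta_\theta(a\cdot\rho)\,d\sigma .$$
If this vanishes for all $F$ and $\theta$, then every $\Delta_\theta(a\cdot\rho)$ vanishes on the support of $\sigma$, hence everywhere. So $a\cdot\rho$ is constant, and $a=0$. $\diamondsuit$

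**Lemma 12** *Condition I holds in the quantum case.*

Proof: Choose a basis $O_1,\dots,O_J$ of the traceless Hermitian matrices at the origin. A *string* is a nonempty product of translates of these matrices at distinct sites. For local observables $\psi,F$ put
$$\mathcal L_\psi F=i\sum_x[\mathsf t_x\psi,F].$$
We use three standard facts.

1. The following are equivalent: $\psi$ has constant expectation on $\mathcal M$; in the expansion of $\psi$, the coefficients of the translates of each string sum to zero; $\mathcal L_\psi O_j=0$ for all $j$; $\mathcal L_\psi=0$.
2. The closure of $\mathcal L_\psi$ generates a group of automorphisms $\alpha^\psi$. Maximizers of $h+\phi$ are KMS states for $\alpha^{-\phi}$ at inverse temperature 1, and in particular are invariant under it.
3. A state dominated by a multiple of a KMS state is KMS if and only if its density is central. On the present algebra, which is simple, a state is KMS at inverse temperature 1 for at most one group.

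By facts 1 and 2, the expectation of $\mathcal L_{f+\lambda\cdot\rho}F$ defines an identity for each local observable $F$. Put $\psi=a\cdot\rho$ with $a\ne0$, and suppose that $n_X\cdot(0,a)=\sigma(\mathcal L_\psi F)$ vanishes for all $F$. Then $\sigma$ is $\alpha^\psi$-invariant. By uniqueness of the Jordan decomposition, so is its positive part $\sigma_+\neq0$.

By fact 3, $\sigma$ has a central density with respect to $(\mu+\mu')/2$. Hence so does $\sigma_+$, and $\sigma_+/\|\sigma_+\|$ is KMS for $\alpha^{-\phi}$. Being $\alpha^\psi$-invariant, it is also KMS for each conjugate of $\alpha^{-\phi}$ by $\alpha^\psi_t$. Thus the two groups commute. Differentiating and using the Jacobi identity gives $\mathcal L_{\mathcal L_\psi\phi}=[\mathcal L_\psi,\mathcal L_\phi]=0$. In other words,
$$\mathcal L_\psi(f+\lambda\cdot\rho)\ \text{ has constant expectation on }\mathcal M. \tag{9}$$

It remains to rule out (9), for all $a\ne0$ and all $\lambda$, on a dense set of $f$. Given $f_0\in L$, let
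$$f=f_0+\epsilon\sum_jO_j\,\mathsf t_{x_j}O_j,\qquad x_j=(jR,0,\dots,0),\qquad\epsilon\ne0.$$
Put $G_j=\mathcal L_\psi O_j$. The strings in $G_j$ and in $\mathcal L_\psi(f_0+\lambda\cdot\rho)$ have diameter at most some $R_0$ independent of $a$, $\lambda$ and $R$. Those in $G_j$ contain the origin, since the partial trace of $G_j$ over the origin vanishes. Take $R$ much larger than $R_0$. The $j$-th added term contributes $\epsilon$ times
$$G_j\,\mathsf t_{x_j}O_j+O_j\,\mathsf t_{x_j}G_j \tag{10}$$
to (9). Its strings have diameter within $R_0$ of $jR$, so no other term contains their translates.

Since $\psi$ is not constant, some $G_j$ is nonzero. If $G_j$ contains a string $P$ with more than one site, then $P\,\mathsf t_{x_j}O_j$ occurs in (10) and none of its other translates does. Otherwise $G_j$ is a one-site matrix, and (10) is the nonzero two-site operator $G_j\otimes O_j+O_j\otimes G_j$. In both cases fact 1 contradicts (9). As $\epsilon$ can be arbitrarily small, the required $f$ are dense. $\diamondsuit$

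## 6 Conclusion

By Lemmas 9 and 10 and Baire's theorem, $E\setminus\mathcal T$ is a dense $G_\delta$ set under Condition I. Lemma 3 then gives Proposition 1.

For lattice systems, Lemmas 11 and 12 show that the $f$ with $f\notin\mathcal T$ and $-f\notin\mathcal T$ form a dense $G_\delta$ set. Fix such an $f$.

For $\beta\ne0$, the equilibrium states form the set $S(\operatorname{sign}(\beta)f,\,1/|\beta|,\,\lambda/|\beta|)$. Two of them with equal $(f,\rho)$ also have equal $h$, so they coincide. The equilibrium states are a closed face of the Choquet simplex $\mathcal M$. Their extreme points are thus affinely independent, and remain so under a one-to-one affine map. This proves (a).

The vectors $(f,\rho)$ of the pure phases are subgradients of the convex function $(\beta,\lambda)\mapsto\max(h+\beta f+\lambda\cdot\rho)$. Where $j$ phases coexist, its subdifferential has dimension at least $j-1$, by (a). For a convex function on $\mathbf R^{k+1}$, this can happen only on a set of Hausdorff dimension at most $k+2-j$ (Anderson and Klee 1952). This proves (b).

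The maximal entropy subject to $(f,\rho)=c$ is attained and is concave in $c$. At an interior $c$ it has a supergradient $-(\beta,\lambda)$, and every maximizer is an equilibrium state at $(\beta,\lambda)$. If $\beta\ne0$, uniqueness follows from (a). If $\beta=0$ and the $\rho_i$ are one-site observables, subadditivity of entropy shows that the only equilibrium state is the product Gibbs state. Finally, the maximal entropy is continuous in the interior and $h$ is upper semicontinuous. So every cluster point of $\mu_{c'}$ as $c'\to c$ is a maximizer at $c$, and equals $\mu_c$. This proves (c) and completes the proof of Proposition 2.

Proposition 2 makes no claim at zero temperature. It also makes none about genericity within a fixed finite range, or within a symmetry class such as the quantum interactions that conserve $\rho$.
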